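\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Simple Hardness Proof for Coordination Mechanisms\\ with Rank-Based Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a coordination mechanism with rank-based utilities, every job selects a machine, and every machine orders its jobs by its own priority list. A job cares first about the rank of its completion time, and only then about the time itself. Lavie and Tamir proved that it is NP-complete to decide whether such a game has a pure Nash equilibrium, already for identical machines and job lengths in $\{1,2\}$.

We give a short, self-contained proof of this theorem, by a reduction from Exact Cover. The reduction uses only unit-length jobs, twice as many as there are machines. Hence, the problem remains NP-complete for unit-length jobs on identical machines, when the priority lists are machine-dependent and the number of machines is part of the input. Lavie and Tamir left this case open.
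\end{abstract}

\section{Introduction}

When jobs belong to selfish users, a system designer cannot dictate where they run. The designer can, however, fix the order in which each machine serves the jobs that select it. Such a collection of local policies is called a {\em coordination mechanism}~\cite{CKN04}. If the machines are identical, their policies are priority lists, and each user just wants to finish early, then a stable assignment always exists (see~\cite{RST21}).

Lavie and Tamir~\cite{LT25} studied users who mainly want to finish {\em ahead of the others}. A stable assignment may then fail to exist, and their main theorem states that recognizing the games that have one is NP-complete, even for identical machines and job lengths in $\{1,2\}$. In this note we give a simpler proof of that theorem, which also does without the jobs of length $2$.

\subsection{Notation and Problem Statement}

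We use the model of~\cite{LT25}. A game has a set $J$ of $n$ jobs and a set of $m$ machines. Job $j$ has length $p_j>0$. Machine $M_i$ has rate $r_i>0$ and a {\em priority list} $\pi_i$, which is a linear order of $J$. Lengths and rates are rational numbers. The machines are {\em identical} if all rates are $1$.

A {\em profile} $s$ specifies a machine for every job. Each machine processes its jobs in the order of its list, starting at time $0$ and without idling. Thus, the completion time $C_j(s)$ of a job $j$ on $M_i$ is the total length of $j$ and the jobs processed before it on $M_i$, divided by $r_i$. Jobs are ranked by completion time, and tied jobs receive the average of their positions. Equivalently,
\begin{equation}
\label{eq:rank}
\rank_j(s)=1+\bigl|\{k: C_k(s)<C_j(s)\}\bigr|+\tfrac12\,\bigl|\{k\ne j: C_k(s)=C_j(s)\}\bigr|.
\end{equation}
A {\em deviation} moves a single job to another machine. It is {\em beneficial} if it lowers the rank of that job, or preserves its rank and lowers its completion time. A profile with no beneficial deviation is a {\em pure Nash equilibrium} (NE). The problem we consider is whether a given game has a NE.

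\subsection{Related Work}

Coordination mechanisms are due to Christodoulou et al.~\cite{CKN04}. For jobs that minimize their completion time under machine-dependent priority lists, Ravindran Vijayalakshmi et al.~\cite{RST21} showed that NE existence is NP-complete when the machines may have different rates. Borenstein and Tamir~\cite{BT26} obtained hardness on identical machines when the length of a job may decrease with its starting time. Rosner and Tamir~\cite{RT23} studied rank-based utilities in scheduling games without priority lists.

The closest work is that of Lavie and Tamir, whose proof of \cite[Theorem~2.1]{LT25} is the only earlier one known to us. It is a reduction from bounded $3$-dimensional matching that builds on a construction of Lenstra et al.~\cite{LST90}. For unit-length jobs with machine-dependent lists, they give a linear-time algorithm for two machines, and ask about the complexity for more machines.

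Three ingredients of our proof have earlier sources. Giving a group of machines one dummy job fewer than it has members is the device of~\cite{LST90}, also used in~\cite{LT25}. Claim~\ref{cl:stable} below is essentially the case $n=2m$ of the stability conditions in \cite[Section~3.1]{LT25}; we prove it from the definitions. Finally, if machines are viewed as agents and jobs as houses, that claim says that the jobs processed second form an envy-free house allocation. We use the fact that such an allocation cannot contain a house that two agents both rank first among the houses not yet ruled out. This fact also underlies the algorithm of Gan et al.~\cite{GSV19}.

\subsection{Our Results}

In Section~\ref{sec:hardness} we prove that NE existence is NP-complete already for $m$ identical machines and $2m$ unit-length jobs, where $m$ and the machine-dependent lists are part of the input. All lengths in these games lie in $\{1,2\}$, so \cite[Theorem~2.1]{LT25} follows at full strength. The only result we use without proof is the NP-completeness of Exact Cover.

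The reduction in~\cite{LT25} encodes a matching by packing jobs of lengths $1$ and $2$ into two time slots, and adds two more slots of dummy jobs for stability. Its analysis checks the deviations of each type of job in one direction, and recovers the schedule slot by slot in the other. Our reduction needs neither the packing nor the stabilizing slots, and it needs no bound on the number of occurrences of an element. Ranks and deviations are examined only once, in a general claim that precedes the construction. Both directions of the reduction then follow from one rule: among the jobs that are processed second, every machine gets the one it likes best.

\section{Computational Complexity}
\label{sec:hardness}

\begin{theorem}
\label{thm:main}
It is NP-complete to decide whether a coordination mechanism with rank-based utilities has a NE. This holds even for games with $m$ identical machines and $2m$ unit-length jobs, where $m$ and the machines' priority lists are part of the input. In particular, it holds for identical machines and job lengths in $\{1,2\}$.
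\end{theorem}

\begin{proof}
A profile has $n(m-1)$ deviations, and each can be evaluated in polynomial time. Hence, the problem belongs to NP. For the hardness, we first describe the equilibria of the restricted games.

\begin{claim}
\label{cl:stable}
In a game with $m$ identical machines and $2m$ unit-length jobs, a profile is a NE iff
\begin{enumerate}
\item every machine processes exactly two jobs, and
\item the second job of every machine is the first member of $B$ in that machine's list, where $B$ is the set of all jobs that are processed second.
\end{enumerate}
\end{claim}

\begin{proof}
Let $j$ be a job with maximal completion time, and consider a deviation of $j$ that does not increase this time. Before the deviation, every other job contributes $1$ or $\frac12$ to~\eqref{eq:rank}. A job that contributes $\frac12$ is tied with $j$, so it is not on the machine that $j$ leaves, and the deviation does not make it finish earlier. Hence, no contribution grows. The deviation is therefore beneficial if it lowers the completion time of $j$, or if it delays a job that was tied with $j$.

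If condition 1 fails, then a job with maximal completion time finishes at time at least $3$, and it can finish by time $2$ on a machine that has at most one job. If condition 1 holds and condition 2 fails, then some machine lists a job $j\in B$ before its own second job $k$. By moving there, $j$ finishes by time $2$ and delays $k$. In both cases the profile is not a NE.

Conversely, assume both conditions. A job of $B$ that deviates is placed after both jobs of its new machine. It finishes later than before and gets the worst possible rank, $2m$. A job outside $B$ has completion time $1$ and rank $\frac{m+1}{2}$. After it deviates no machine is empty, so $m$ jobs still finish at time $1$, and no job has a lower completion time or rank than these. Thus, no deviation is beneficial.
\end{proof}

We reduce from {\em Exact Cover}: given a finite set $U$ and a family $\F$ of subsets of $U$, decide whether there is a subfamily $\F'\subseteq\F$ such that every element of $U$ lies in exactly one set of $\F'$. This problem is NP-complete~\cite{Karp72}. Let $\tau_e$ be the number of sets in $\F$ that contain $e$. We assume that $U\neq\emptyset$ and that $\tau_e\ge1$ for all $e\in U$, since the other instances are trivial.

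The game $G_\F$ has a machine $M_{e,S}$ for every pair $(e,S)$ with $e\in S\in\F$. The machines are identical. For every element $e\in U$, the game has the following unit-length jobs:
\begin{enumerate}
\item a job $x_{e,S}$ for each of the $\tau_e$ sets $S$ that contain $e$;
\item one job $y_e$;
\item a set $D_e$ of $\tau_e-1$ dummy jobs.
\end{enumerate}
Element $e$ accounts for $\tau_e$ machines and $2\tau_e$ jobs, so $n=2m$. Let $X_S=\{x_{e,S}: e\in S\}$, and fix one arbitrary order $\sigma$ of all the jobs. The list of $M_{e,S}$ is
\[
\pi_{e,S}=\bigl(D_e,\ \ x_{e,S},\ \ X_S\setminus\{x_{e,S}\},\ \ y_e,\ \ \text{all other jobs}\bigr),
\]
where the jobs within each block are ordered by $\sigma$. The game can be built in polynomial time. Table~\ref{tab:example} shows an example.

\begin{table}[ht]
\centering
\begin{tabular}{c|l|c|c}
Machine & Priority list & First job & Second job\\ \hline
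$M_{1,P}$ & $(x_{1,P},\ x_{2,P},\ y_1,\ \ldots)$ & $x_{1,P}$ & $y_1$\\
$M_{2,P}$ & $(d_2,\ x_{2,P},\ x_{1,P},\ y_2,\ \ldots)$ & $x_{2,P}$ & $y_2$\\
$M_{2,Q}$ & $(d_2,\ x_{2,Q},\ x_{3,Q},\ y_2,\ \ldots)$ & $d_2$ & $x_{2,Q}$\\
$M_{3,Q}$ & $(d_3,\ x_{3,Q},\ x_{2,Q},\ y_3,\ \ldots)$ & $d_3$ & $x_{3,Q}$\\
$M_{3,R}$ & $(d_3,\ x_{3,R},\ y_3,\ \ldots)$ & $x_{3,R}$ & $y_3$
\end{tabular}
\caption{The game for the sets $P=\{1,2\}$, $Q=\{2,3\}$ and $R=\{3\}$, and the NE given by the exact cover $\{P,R\}$. Here $D_1=\emptyset$, $D_2=\{d_2\}$ and $D_3=\{d_3\}$.}
\label{tab:example}
\end{table}

\begin{claim}
\label{cl:yes}
If $\F$ contains an exact cover, then $G_\F$ has a NE.
\end{claim}

\begin{proof}
Let $\F'$ be an exact cover. If $S\in\F'$, let $M_{e,S}$ process $x_{e,S}$ and then $y_e$. If $S\notin\F'$, let it process a job of $D_e$ and then $x_{e,S}$. Every element $e$ has one machine of the first kind and $\tau_e-1=|D_e|$ machines of the second kind, so this can be done using every job exactly once.

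The set $B$ contains no dummy job, and no job of $X_S$ for $S\in\F'$. The jobs that $M_{e,S}$ lists before its second job are those of $D_e\cup X_S$ if $S\in\F'$, and those of $D_e$ otherwise. None of them is in $B$, so the profile is a NE by Claim~\ref{cl:stable}.
\end{proof}

\begin{claim}
\label{cl:no}
If $G_\F$ has a NE, then $\F$ contains an exact cover.
\end{claim}

\begin{proof}
Fix a NE. By Claim~\ref{cl:stable}, every machine has two jobs, and its second job is the first member of $B$ in its list. We show that
\[
\F'=\{S\in\F: X_S\cap B=\emptyset\}
\]
is an exact cover.

For every element $e$ we have $|D_e|<\tau_e$, so there is a set $S_e\ni e$ such that $M_{e,S_e}$ processes no job of $D_e$. The first job of this machine is $x_{e,S_e}$ or a job listed after it, so its second job is listed strictly after $x_{e,S_e}$. Therefore,
\begin{equation}
\label{eq:out}
D_e\cap B=\emptyset\quad\text{and}\quad x_{e,S_e}\notin B\qquad\text{for every } e\in U.
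\end{equation}

{\em Every element $e$ is covered.} Suppose that $S_e\notin\F'$. By~\eqref{eq:out}, the first member of $B$ in $\pi_{e,S_e}$ is then $x_{f,S_e}$ for some $f\in S_e\setminus\{e\}$. Since $D_f\cap B=\emptyset$, this job is also the first member of $B$ in $\pi_{f,S_e}$. It is thus processed on two machines, a contradiction. Hence, $S_e\in\F'$.

{\em No element $e$ is covered twice.} Let $e\in S\in\F'$. Then $B$ is disjoint from $D_e\cup X_S$. Thus, the second job of $M_{e,S}$ is $y_e$ if $y_e\in B$, and otherwise it is the first member of $B$ in $\sigma$. This job does not depend on $S$, and it is processed on only one machine. Hence, $S$ is unique.
\end{proof}

By Claims~\ref{cl:yes} and~\ref{cl:no}, the game $G_\F$ has a NE exactly when $\F$ contains an exact cover, which proves Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions and Directions for Future Work}

With rank-based utilities, machine-dependent priority lists alone make NE existence hard: neither different lengths nor different rates are needed, and two jobs per machine suffice. Competition enters the proof only by forcing the last jobs on the machines to form an envy-free allocation.

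Lavie and Tamir~\cite{LT25} asked about unit-length jobs both for an arbitrary number of machines and for a constant number greater than two. Theorem~\ref{thm:main} answers the first question. It does not address the second, since the number of machines in the reduction grows with the input. Another natural question is how the complexity depends on the number of distinct priority lists.

\end{document}
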